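# Learning Multiple Means via Smoothed Allocation: The Optimal Regret and the Role of the Smallest Variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider estimating the means of $K$ bounded distributions equally well from $n$ adaptively allocated samples. The regret is the largest mean squared error, minus that of an oracle knowing the variances. Except for Gaussian arms, the known bounds are $\widetilde O(n^{-3/2})$ times a negative power of the smallest optimal proportion $\lambda_{\min}$. Carpentier et al. asked whether this factor can be removed or is intrinsic. We show that the minimax regret over instances with $\lambda_{\min}\ge\lambda$ is, up to universal constants,
$$\min\Big\{\frac{K}{\lambda n^2},\ \Big(\frac Kn\Big)^{3/2}\Big\}$$
whenever $n\ge CK$ and $\lambda\le c/K$. Thus the factor can be removed at order $n^{-3/2}$. Every instance with positive variances has regret $O(n^{-2})$, and at that order the factor $1/\lambda_{\min}$ is necessary. One index rule, returning empirical means, attains these rates. The lower bound holds for all strategies and all estimators.

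## 1 Introduction

A learner faces $K$ arms, and arm $k$ produces i.i.d. samples with unknown mean $\mu_k$ and unknown variance $\sigma_k^2$. The learner spends a budget of $n$ samples sequentially and then outputs estimates $\hat\mu_k$. Its loss is $\max_k\mathbb E[(\hat\mu_k-\mu_k)^2]$. An oracle knowing the variances would give arm $k$ the proportion $\lambda_k=\sigma_k^2/\Lambda$ of the budget, where $\Lambda=\sum_k\sigma_k^2$, and would incur the loss $\Lambda/n$. The excess over $\Lambda/n$ is the *regret*.

Antos, Grover and Szepesvári [1] introduced this problem and obtained regret $\widetilde O(n^{-3/2})$, with a factor that blows up as $\lambda_{\min}=\min_k\lambda_k$ tends to zero. Carpentier et al. [2] improved this factor, and removed it for Gaussian arms by using the independence of the empirical mean and the empirical variance. They left two questions open. Can the factor be removed for other distributions? Or is it intrinsic, so that there is a lower bound growing as $\lambda_{\min}^{-1}$?

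The difficulty is that the number of samples of an arm is correlated with its estimation error. The usual analysis replaces this number by a deterministic lower bound and then applies Wald's identity. A shortfall that is negligible relative to $n$ need not be negligible relative to $\lambda_{\min}n$, which is how the factor arises.

Our algorithm resembles the BA-MC algorithm of Talebi and Maillard [3], designed for learning Markov chains under a high-probability criterion. Its index is built from *smoothed* estimates and contains a term of order $1/T^2$, where $T$ is the sample count. Their analysis uses this term to force exploration without reference to the smallest proportion, and it controls the index along the whole sample path by peeling. We show that a constant amount of smoothing is all the optimism that the expected loss requires. It pays for exploration and also for the correlation between counts and errors.

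### 1.1 Related Work

The closest works are [1, 2]. Talebi and Maillard [3] remark that the optimal rate for i.i.d. arms is open, but they set the expected loss aside. Shekhar, Javidi and Ghavamzadeh [4] extend optimistic allocation to learning discrete distributions.

A second line of work studies the proxy $\sigma_k^2/n_k$, where $n_k$ is the number of samples of arm $k$. Aznag, Cummings and Elmachtoub [5, 6] give upper and lower bounds for the expected $p$-norm of these proxies. The rate is $n^{-2}$ for finite $p$ and $n^{-3/2}$ for $p=\infty$, up to logarithms. Fontaine et al. [7] obtain $\widetilde O(n^{-2})$ for a smooth design criterion. These results do not determine the largest mean squared error; see Section 2.3.

Our work also has antecedents in sequential analysis. Chow and Robbins [8] added $1/t$ to the sample variance in a stopping rule for one population. Woodroofe [9] and Martinsek [10] showed that such stopping rules asymptotically cost only a bounded number of extra observations, which is the one-population analogue of an $n^{-2}$ regret. Our expansion of the error is in their spirit. However, their results concern a fixed distribution and no shared budget, whereas the questions of [2] require uniformity as variances vanish.

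Our lower bound starts from the van Trees inequality [11] and shows that it must have a quantifiable slack in this problem.

### 1.2 Overview and Contributions

(i) We present an index algorithm, BA-SV, whose regret on bounded arms is at most
$$\frac{C}{n^2}\sum_k\min\{\lambda_k^{-1},\,K+\sqrt{n\Lambda}\}$$
(Theorem 1). This removes both $\lambda_{\min}$ and the logarithms from the $n^{-3/2}$ bound. It also improves the rate to $n^{-2}$ on every instance with positive variances. Sub-Gaussian arms cost one factor $\log n$ (Corollary 1).

(ii) We prove a matching lower bound for each profile of variances below a universal constant, once $n\Lambda\ge CK^2$ (Theorem 2).

(iii) We deduce the minimax regret as a function of $K$, $n$ and $\lambda_{\min}$ (Theorem 3), which answers both questions of [2].

The proofs are in the appendices.

## 2 Preliminaries and Problem Statement

### 2.1 Preliminaries

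The letters $c$ and $C$ denote positive universal constants that may change from line to line. We write $x\asymp y$ when $cy\le x\le Cy$. For $s\in[0,\infty)^K$ we put $|s|=\sum_ks_k$, and we interpret $|s|/s_k$ as $+\infty$ when $s_k=0$.

We use Wald's identities in the following form. Suppose that a strategy takes $n_k\le n$ samples from arm $k$, and let $U_k$ be the sum of these samples after centering. Then $\mathbb EU_k=0$ and $\mathbb EU_k^2=\sigma_k^2\,\mathbb En_k$.

### 2.2 Model and Problem Statement

An *instance* is a tuple $\nu=(\nu_1,\dots,\nu_K)$ of distributions on $[0,1]$, with $K\ge2$. Its *variance profile* is $\sigma^2=(\sigma_k^2)_k$.

A *strategy* $\mathcal A$ takes at most $n$ samples, choosing each arm from the past observations and an independent random seed. It then outputs $\hat\mu_1,\dots,\hat\mu_K$. In [1, 2] the outputs are the empirical means. Our upper bound uses empirical means, while our lower bound allows any outputs.

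### 2.3 Performance Measures

The regret of $\mathcal A$ on $\nu$ is
$$R_n(\mathcal A,\nu)=\max_kL_{k,n}-\frac\Lambda n,\qquad L_{k,n}=\mathbb E[(\hat\mu_k-\mu_k)^2].$$
Our bounds are stated in terms of
$$\Phi_n(s)=\frac1{n^2}\sum_{k=1}^K\min\Big\{\frac{|s|}{s_k},\ K+\sqrt{n|s|}\Big\}.$$
At least half of the indices satisfy $s_k\le2|s|/K$, so
$$\Phi_n(s)\ge K^2/(4n^2).\tag{1}$$

**Comparison with other losses.** The proxy loss $\mathbb E[\max_k\sigma_k^2/n_k]$ differs from ours in two ways. It ignores the correlation between counts and errors. It also charges fluctuations of the counts at first order, because the maximum is inside the expectation. In our loss, centered fluctuations can cancel. This is why the $n^{-3/2}$ lower bounds for the proxy are compatible with Theorem 1.

**Further intuition and example.** Take a Bernoulli$(1/2)$ arm and a Bernoulli$(p)$ arm with $p$ small. The oracle takes about $4np$ samples from the second arm, and sees about $4np^2$ ones. When $p\gg n^{-1/2}$, these samples suffice to estimate the variance. A safety margin of a few more ones costs order $1/p$ samples. When $p\lesssim n^{-1/2}$, the learner needs order $\sqrt n$ samples just to check that the variance is small. Each sample withheld from the first arm costs order $n^{-2}$. This suggests a regret of $n^{-2}\min\{1/p,\sqrt n\}$, in agreement with $\Phi_n$.

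### 2.4 Static Allocation

Group the budget into $N=\lfloor n/2\rfloor$ pairs. The average of a pair from arm $k$ has variance $w_k=\sigma_k^2/2$. Put $W=\sum_kw_k$. Ignoring rounding, the oracle equalizes $w_k/t_k$ subject to $\sum_kt_k=N$.

We will track a smoothed version of this allocation. Given $\alpha\ge1$, define positive real numbers $\ell,t_1,\dots,t_K$ by
$$\frac{\alpha+w_kt_k}{t_k^2}=\ell\quad\text{for all }k,\qquad\sum_kt_k=N.\tag{2}$$
The solution exists and is unique, since each $t_k$ decreases continuously from $\infty$ to $0$ as $\ell$ increases.

**Lemma 1.** *We have $\max\{w_k/\ell,\sqrt{\alpha/\ell}\}\le t_k\le w_k/\ell+\sqrt{\alpha/\ell}$, and*
$$\ell=\frac WN+\frac\alpha N\sum_k\frac1{t_k}\le\frac{2W}N+\frac{\alpha K^2}{N^2}.$$

*Proof.* The bounds on $t_k$ follow from $t_k=(w_k+\sqrt{w_k^2+4\alpha\ell})/(2\ell)$. Summing $\ell t_k=w_k+\alpha/t_k$ gives the identity. Hence $\ell\le W/N+(K/N)\sqrt{\alpha\ell}\le W/N+\ell/2+\alpha K^2/(2N^2)$. ∎

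## 3 The BA-SV Algorithm

BA-SV (Bandit Allocation with Smoothed Variances) draws samples in pairs. If $(X_{k,i},X'_{k,i})$ is the $i$-th pair from arm $k$, then $Z_{k,i}=(X_{k,i}-X'_{k,i})^2/4$ is an unbiased estimate of $w_k$. After $t$ pairs, the index of the arm is
$$b_k(t)=\frac{Q_k(t)}{t^2},\qquad Q_k(t)=\alpha+\sum_{i\le t}Z_{k,i},\qquad b_k(0)=+\infty.$$
Let $T_{k,m}$ be the number of pairs drawn from arm $k$ in the first $m$ rounds.

> **Algorithm 1: BA-SV**
>
> **Input:** budget $n$, smoothing parameter $\alpha$.
>
> **For** $m=1,\dots,\lfloor n/2\rfloor$: draw a pair from an arm maximizing $b_k(T_{k,m-1})$.
>
> **Output:** the empirical mean of each arm.

Compared with the index of BA-MC [3], this index keeps the variance term and the term of order $1/t^2$. It drops the cross term and the logarithmic confidence factor. It is therefore not an upper confidence bound: on an arm with large variance, the bonus $\alpha/t^2$ is much smaller than the noise in the index. The noise is centered to first order, so the bonus only has to dominate second-order effects.

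## 4 Performance Bounds

We begin with a bound that holds on every instance.

**Theorem 1 (BA-SV, generic performance).** *There are universal constants $\alpha_0$ and $C$ such that BA-SV with $\alpha=\alpha_0$ satisfies, for every instance and every $n\ge2K$,*
$$R_n\le C\,\Phi_n(\sigma^2)\le C\min\Big\{\frac1{n^2}\sum_k\frac1{\lambda_k},\ \ \frac{K\sqrt\Lambda}{n^{3/2}}+\frac{K^2}{n^2}\Big\}.$$

The proof is in Appendix C. A truncation argument extends the result to the sub-Gaussian setting of [2].

**Corollary 1.** *Suppose instead that the arms are real-valued and satisfy $\mathbb P(|X-\mu_k|\ge x)\le2e^{-x^2}$ for all $x\ge0$. For $n\ge2K$, BA-SV with $\alpha=64\alpha_0\log n$ satisfies $R_n\le C\log(n)\,\Phi_n(\sigma^2)$.*

The next theorem shows that $\Phi_n$ cannot be improved, even by a strategy that is told a lower bound on each variance and the order of their sum.

**Theorem 2 (lower bound for each profile).** *There are positive universal constants $s_0,M,\kappa$ with the following property. Let $s\in[0,s_0]^K$ and $n|s|\ge\kappa^2K^2$. Let $\mathcal P(s)$ be the set of instances with $\sigma_k^2\ge s_k$ for all $k$ and $\Lambda\le M|s|$. Then*
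$$\inf_{\mathcal A}\sup_{\nu\in\mathcal P(s)}R_n(\mathcal A,\nu)\asymp\Phi_n(s).$$

The upper bound follows from Theorem 1, since $\Phi_n(\sigma^2)\le M\Phi_n(s)$ on $\mathcal P(s)$. The lower bound is proved in Appendix D. Choosing a suitable profile gives the minimax regret.

**Theorem 3 (minimax regret).** *For $n\ge CK$ and $0\le\lambda\le c/K$,*
$$\inf_{\mathcal A}\ \sup_{\nu:\ \min_k\sigma_k^2\ge\lambda\Lambda}R_n(\mathcal A,\nu)\asymp\min\Big\{\frac K{\lambda n^2},\ \Big(\frac Kn\Big)^{3/2}\Big\}.$$
*BA-SV attains this rate without knowing $\lambda$.*

**Various regimes.** The transition occurs at $\lambda\asymp(nK)^{-1/2}$. Below it, the regret is of order $(K/n)^{3/2}$, however small the variances are. Above it, the regret decays as $n^{-2}$ and is proportional to $1/\lambda$.

**The effect of the shape of the distributions.** At order $n^{-3/2}$, the Gaussian assumption of [2] is unnecessary. At order $n^{-2}$, the lower bound comes from three-point distributions whose variance is carried by rare outcomes.

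**More on the lower bound.** Restricting the parameter set allows a biased estimator to gain by shrinkage, and this gain is also of order $n^{-2}$. We therefore use an exponential family whose variance is smallest in the interior of the parameter interval. The cost of learning the variance is incurred there, while the gain from shrinkage is confined to the ends, where it is much smaller.

## 5 Conclusion

We determined the minimax regret of active mean estimation for bounded arms, up to universal constants. The smallest proportion can be removed from the $n^{-3/2}$ bound, and it governs the faster $n^{-2}$ rate. We have not computed or optimized the constants, including $\alpha_0$. It remains open whether the logarithm in Corollary 1 is needed, and whether similar bounds hold for the expected loss when the arms are Markov chains.

## A Concentration Inequalities

Throughout Appendices A and B, we assume $\alpha\ge1$ and $N>2\alpha K$. **No constant in these two appendices depends on $\alpha$.** With $\ell$ and $t_k$ as in (2), define
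$$q_k=\ell t_k^2=\alpha+w_kt_k,\qquad a_k=\frac{w_kt_k}{q_k}=1-\frac\alpha{q_k},\qquad p_k=\frac{t_k}N,$$
$$\varepsilon=\sum_k\frac{p_k}{q_k},\qquad h_k=\Big(\frac1{q_k}+\varepsilon\Big)^{1/2}.$$
If $\ell>1/\alpha$, Lemma 1 would give $t_k\le2\alpha$ for all $k$, contradicting $N>2\alpha K$. Hence $\ell\le1/\alpha$ and $t_k\ge\alpha$. It follows that
$$1\le q_k\le2t_k,\qquad\varepsilon\le1/\alpha,\qquad K/N=\sum_kp_k/t_k\le\min\{2\varepsilon,1/2\}.\tag{3}$$

For a random variable $X$, we write $X=O_*(h)$ if $(\mathbb E|X|^d)^{1/d}\le C_dh$ for every $d\ge1$, with $C_d$ depending only on $d$. By Cauchy–Schwarz, $O_*(h)\,O_*(h')=O_*(hh')$.

We regard each arm as having an infinite stream of pairs. Let $\xi_{k,i}=(X_{k,i}+X'_{k,i})/2-\mu_k$, and put
$$S_k(t)=\sum_{i\le t}\xi_{k,i},\qquad B_k(t)=\sum_{i\le t}(Z_{k,i}-w_k).$$
Both sums have independent centered increments, bounded by $1$ in absolute value and of variance at most $w_k$. For such a sum, the maximal Bernstein inequality [12] bounds the probability of reaching absolute value $x$ within $m$ steps by $2\exp(-x^2/(2(w_km+x)))$. Since $w_kt_k\le q_k$, for $j\in\mathbb Z$ and $x>0$ we get
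$$\mathbb P\Big(\max_{t\le2^jt_k}|B_k(t)|\ge2^jq_kx\Big)\le2\exp\Big(-\frac{2^jq_kx^2}{2(1+x)}\Big),\tag{4}$$
and the same bound holds for $S_k$. Define
$$\Delta_k=\sup_{j\ge0}\frac1{2^jq_k}\max_{t\le2^jt_k}\max\{|B_k(t)|,|S_k(t)|\}.$$
By (4), the $j$-th term is $O_*((2^jq_k)^{-1/2})$. Summing over $j$ gives
$$\Delta_k=O_*(q_k^{-1/2}),\qquad\max\{|B_k(t)|,|S_k(t)|\}\le2q_k\Delta_k\max\{1,t/t_k\}\ \text{ for all }t.\tag{5}$$

Let $\psi(x)=\max\{x^{1/2},x^2\}$. This function is increasing and its inverse is $x\mapsto1/\psi(1/x)$. Also, $\psi(Yx)\le Y^2\psi(x)$ for $Y\ge1$.

**Lemma 2 (bounds on the index).** *There are random variables $Y_k\ge1$ with $Y_k-1=O_*(q_k^{-1/2})$ such that, for all integers $t\ge1$,*
$$\frac1{Y_k\,\psi(t/t_k)}\le\frac{b_k(t)}\ell\le Y_k\,\psi(t_k/t).$$

*Proof.* Put $x=t/t_k$ and drop the subscript $k$ elsewhere. Since $b(t)/\ell=Q(t)/(qx^2)$, the claim is
$$Y^{-1}\min\{x^{3/2},1\}\le Q(t)/q\le Y\max\{x^{3/2},1\}.\tag{6}$$
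We have $Q(t)/q=1-a+ax+B(t)/q$, and $1-a+ax$ lies between $\min\{x,1\}$ and $\max\{x,1\}$. By (5), the upper bound holds whenever $Y\ge1+2\Delta$.

Let $E$ be the event that $\Delta\le1/16$ and that $\max_{t\le2^jt_k}|B(t)|\le2^jq/4$ for every $j\le-2$ with $2^j\ge q^{-2/3}$. On $E$ we distinguish four ranges.

- If $x\le q^{-2/3}$, then $Q(t)/q\ge1/q\ge x^{3/2}$.
- If $q^{-2/3}<x\le1/4$, choose $j$ with $2^{j-1}<x\le2^j$. Then $Q(t)/q\ge x/2\ge x^{3/2}$.
- If $1/4<x\le2$, then $Q(t)/q\ge\min\{x,1\}-2\Delta\ge(1-8\Delta)\min\{x,1\}$.
- If $x>2$, then $Q(t)/q\ge1-8\Delta$, because $Q$ is nondecreasing and $[t_k,2t_k]$ contains an integer.

Outside $E$ we still have $Q(t)/q\ge1/q$. Hence (6) holds with $Y=1+16\Delta+q\mathbb 1_{E^c}$. By (4), (5) and Markov's inequality,
$$\mathbb P(E^c)\le\mathbb P(\Delta>1/16)+Ce^{-q^{1/3}/40}\le C_dq^{-d}\quad\text{for every }d.$$
Therefore $Y-1=O_*(q^{-1/2})$. ∎

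## B Technical Lemmas

Write $T_k=T_{k,N}$, $S_k=S_k(T_k)$ and $B_k=B_k(T_k)$. The estimation error of arm $k$ is $S_k/T_k$. Define the lowest level reached by the largest index,
$$\hat\ell=\min_{0\le m\le N}\max_kb_k(T_{k,m}).$$
Let $m^*$ be the last $m$ attaining this minimum, and put $\tau_k=T_{k,m^*}\ge1$. Then
$$b_k(\tau_k)\le\hat\ell\le b_k(T_k-1).\tag{7}$$
The second inequality holds because arm $k$ had the largest index when it was last selected. Finally, put $\eta=\hat\ell/\ell-1$ and $\delta_k=T_k/t_k-1$.

**Lemma 3 (first-order control).** *There is a random variable $Y_0\ge1$ with $Y_0-1=O_*(\sqrt\varepsilon)$ such that*
$$Y_0^{-1}\le\hat\ell/\ell\le Y_0,\qquad(Y_0Y_k)^{-2}\le\tau_k/t_k\le T_k/t_k\le(Y_0Y_k)^2+1/t_k.$$
*Consequently $\eta=O_*(\sqrt\varepsilon)$, $\delta_k=O_*(h_k)$, $t_k/T_k=O_*(1)$, and $S_k,B_k=O_*(\sqrt{q_k})$.*

*Proof.* Put $y=\hat\ell/\ell$ and $\bar Y=\sum_kp_kY_k^2$. Lemma 2 and (7) give
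$$\frac{\tau_k}{t_k}\ge\frac1{Y_k^2\psi(y)},\qquad\frac{T_k-1}{t_k}\le Y_k^2\psi(1/y),\tag{8}$$
where the second inequality is trivial if $T_k=1$.

Multiply these inequalities by $p_k$ and sum. If $y\ge1$, the second yields $1-K/N\le\bar Yy^{-1/2}$. If $y\le1$, the first and Jensen's inequality yield $1\ge y^{-1/2}/\bar Y$. We may therefore take $Y_0=\bar Y^2/(1-K/N)^2$.

Since $\sum_kp_kq_k^{-1/2}\le\sqrt\varepsilon$, Lemma 2 and (3) show that $Y_0-1=O_*(\sqrt\varepsilon)$. The remaining claims follow from (8), (3) and (5). ∎

The final indices need not equal $\hat\ell$. The next lemma shows that the discrepancy is of second order, with no logarithmic loss.

**Lemma 4 (overshoot).** *Let $G_k=Q_k(T_k)-\hat\ell T_k^2$. Then $G_k/q_k=O_*(h_k^2)$.*

*Proof.* By (7), $Q_k(T_k)\ge\hat\ell(T_k-1)^2$. Since $\ell t_k=q_k/t_k\le2$,
$$G_k\ge-2\hat\ell T_k\ge-4(1+\eta)(1+\delta_k).$$
So the negative part of $G_k$ is $O_*(1)$, which suffices because $1/q_k\le h_k^2$.

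For the positive part, we first observe that a single arm is selected in all rounds after $m^*$. Indeed, all indices are at most $\hat\ell$ after round $m^*$, and the largest exceeds $\hat\ell$ after every later round. By induction, the largest must always belong to the arm selected in round $m^*+1$. Every other arm has $T_k=\tau_k$, and hence $G_k\le0$.

Fix $k$. Let $\tilde Z_m$ be the variable $Z$ observed in round $m$ if arm $k$ is selected then, and zero otherwise. Consider the Lindley recursion
$$H_0=0,\qquad H_m=\big(H_{m-1}+\tilde Z_m-\tfrac32w_k\big)_+.$$
On the event $E_k=\{Y_0^3Y_k^2\le4/3\}$, Lemma 3 gives $\hat\ell\tau_k\ge\frac34\ell t_k\ge\frac34w_k$. If $k$ is the arm selected after $m^*$, then on $E_k$,
$$G_k\le Q_k(T_k)-Q_k(\tau_k)-2\hat\ell\tau_k(T_k-\tau_k)\le\sum_{m=m^*+1}^N\big(\tilde Z_m-\tfrac32w_k\big)\le H_N.$$
Thus $G_k\le H_N$ on $E_k$ in all cases.

Given the past, $e^{\tilde Z_m/2}$ has expectation at most $1+(\sqrt e-1)w_k\le e^{0.65w_k}$. Moreover, $e^{x_+/2}\le e^{x/2}+\frac34w_k$ whenever $x\ge-\frac32w_k$. Hence
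$$\mathbb Ee^{H_m/2}\le e^{-w_k/10}\,\mathbb Ee^{H_{m-1}/2}+\tfrac34w_k.$$
As $w_k\le1$, induction gives $\mathbb Ee^{H_m/2}\le8$. Thus $H_N=O_*(1)$.

Outside $E_k$ we use $G_k/q_k\le Q_k(T_k)/q_k$, which is $O_*(1)$ by (6) and Lemma 3. Since $\mathbb 1_{E_k^c}\le9(Y_0^3Y_k^2-1)^2=O_*(h_k^2)$, the lemma follows. ∎

**Lemma 5 (cancellation).** *We have $|\mathbb E\delta_k|\le Ch_k^2$ and $|\mathbb E[S_k^2\delta_k]|\le Cq_kh_k^2$.*

*Proof.* **Step 1: Linearizing the counts.** Dividing $\hat\ell T_k^2=Q_k(T_k)-G_k$ by $q_k$ gives
$$(1+\eta)(1+\delta_k)^2=1+a_k\delta_k+(B_k-G_k)/q_k.$$
By Lemmas 3 and 4,
$$(2-a_k)\delta_k=B_k/q_k-\eta+O_*(h_k^2).$$
Let $(\tilde p_j)$ be the probability vector proportional to $(p_j/(2-a_j))$. Then $\tilde p_j\le2p_j$, so $\sum_j\tilde p_jh_j^2\le4\varepsilon$. The budget constraint reads $\sum_jp_j\delta_j=0$. Using it to eliminate $\eta$, we obtain
$$\delta_k=\frac1{2-a_k}\Big(\frac{B_k}{q_k}-\sum_j\tilde p_j\frac{B_j}{q_j}\Big)+O_*(h_k^2).\tag{9}$$
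Since $\mathbb EB_j=0$, the first claim follows.

**Step 2: Correlation with the squared error.** As processes in $m$, both $B_j(T_{j,m})$ and $S_k(T_{k,m})^2-w_kT_{k,m}$ are martingales starting at zero. Let $\mathcal M_k=S_k^2-w_kT_k$. Then
$$\mathbb E[S_k^2B_j]=\mathbb E[\mathcal M_kB_j]+w_kt_k\,\mathbb E[\delta_kB_j].$$
By Lemma 3, the last term has absolute value at most $Cq_kh_k\sqrt{q_j}$.

If $j\ne k$, the two martingales never move in the same round, so $\mathbb E[\mathcal M_kB_j]=0$. If $j=k$, summing the conditional covariances of their increments gives
$$\mathbb E[\mathcal M_kB_k]=2\,\mathbb E[\xi_{k,1}Z_{k,1}]\ \mathbb E\sum_{i\le T_k}S_k(i-1)+\operatorname{Cov}(\xi_{k,1}^2,Z_{k,1})\,\mathbb ET_k.$$
Both $|\mathbb E[\xi_{k,1}Z_{k,1}]|$ and $|\operatorname{Cov}(\xi_{k,1}^2,Z_{k,1})|$ are at most $w_k$. Furthermore,
$$\sum_{i\le T_k}S_k(i-1)=T_kS_k-\sum_{i\le T_k}i\,\xi_{k,i},$$
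whose expectation is $t_k\mathbb E[\delta_kS_k]$ by optional stopping. Therefore $|\mathbb E[\mathcal M_kB_k]|\le Cq_k(h_k\sqrt{q_k}+1)$.

Since $q_j^{-1/2}\le h_j$, we have shown for all $j$ and $k$ that
$$|\mathbb E[S_k^2B_j]|\le Cq_kq_jh_kh_j.$$
Multiply (9) by $S_k^2=O_*(q_k)$ and take expectations. The second claim follows because $\sum_j\tilde p_jh_j\le2\sqrt\varepsilon\le2h_k$. ∎

## C Proof of Theorem 1

First suppose $N>2\alpha K$. We have $L_{k,n}/\ell=\mathbb E[S_k^2(1+\delta_k)^{-2}]/q_k$. By Lemma 3,
$$\frac1{(1+\delta_k)^2}=1-2\delta_k+\frac{\delta_k^2(3+2\delta_k)}{(1+\delta_k)^2}=1-2\delta_k+O_*(h_k^2).$$
Wald's identity gives $\mathbb ES_k^2=a_kq_k(1+\mathbb E\delta_k)$. Together with Lemma 5, this yields
$$\frac{L_{k,n}}\ell\le1-\frac\alpha{q_k}+C_0\Big(\frac1{q_k}+\varepsilon\Big),\tag{10}$$
where $C_0$ does not depend on $\alpha$.

Now fix $\alpha=\alpha_0:=\max\{C_0,1\}$. The smoothing term in (10) then cancels the only error term that is specific to arm $k$. Since $\ell\varepsilon=N^{-1}\sum_j1/t_j$, Lemma 1 gives
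$$\max_kL_{k,n}\le\ell(1+\alpha\varepsilon)=\frac WN+\frac{2\alpha}N\sum_j\frac1{t_j}.\tag{11}$$

If $NW\ge\alpha K^2$, Lemma 1 gives $\ell\le3W/N$, and so
$$\frac1{t_j}\le\min\Big\{\frac\ell{w_j},\sqrt\ell\Big\}\le\frac3N\min\Big\{\frac1{\lambda_j},\sqrt{n\Lambda}\Big\}.$$
Also $N\ge n/3$ and $W/N\le\Lambda/(n-1)\le\Lambda/n+K/n^2$. The result follows from (11) and (1).

If $NW<\alpha K^2$, then (11), (3) and Lemma 1 give $\max_kL_{k,n}\le2\ell\le6\alpha K^2/N^2$. Finally, if $N\le2\alpha K$, then $\max_kL_{k,n}\le1\le4\alpha^2K^2/N^2$. In both cases (1) completes the proof. ∎

## D Proof of Theorem 2

We work with arms on $[-1,1]$. The map $x\mapsto(x+1)/2$ divides variances and squared errors by four, so this changes only the constants. We may assume that the outputs lie in $[-1,1]$.

### D.1 The Family of Instances

For $v>0$ and $\theta\in\mathbb R$, consider the distribution on $\{-1,0,1\}$ with weights proportional to $(\frac v2e^{-\theta},1,\frac v2e^\theta)$. Its mean and variance are
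$$\mu(\theta)=\frac{v\sinh\theta}{1+v\cosh\theta},\qquad V(\theta)=\mu'(\theta)=\frac{v\cosh\theta+v^2}{(1+v\cosh\theta)^2}.$$
Let $\rho\ge2$ be a universal constant to be chosen in Section D.4. If $v\cosh(\rho+1)\le1/4$, then
$$\tfrac12v\cosh\theta\le V(\theta)\le2v\cosh\theta\qquad\text{for }|\theta|\le\rho+1.\tag{12}$$

Let $I=[1,2]$. As $v\to0$, the function $\mu/v$ converges on $I$ to $\sinh$, together with all its derivatives. Hence $dV/d\mu\to\tanh\theta$ and $v\,d^2V/d\mu^2\to\cosh^{-3}\theta$ uniformly on $I$. For $v$ below a universal constant, we therefore have on $I$
$$v\le V\le4v,\qquad\tfrac12\le\frac{dV}{d\mu}\le1,\qquad\Big|\frac{d^2V}{d\mu^2}\Big|\le\frac1v.\tag{13}$$

Set $M=6\cosh(\rho+1)$ and $\kappa=3000\sqrt{M+3}$. Arm $k$ has parameters $(v_k,\theta_k)$, where $|\theta_k|\le\rho+1$ and
$$v_k=\max\{2s_k,\ \kappa\sqrt{|s|/n}\}.$$
Write $V_k$ for its variance, put $\Gamma=\sum_kv_k$, and label the arms so that $v_1$ is the largest.

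The hypothesis $n|s|\ge\kappa^2K^2$ gives $\kappa\sqrt{|s|/n}\le|s|/K$. Thus $2|s|\le\Gamma\le3|s|$ and $v_k\le2s_0$. Choose $s_0$ small enough for (12) and (13) to apply. By (12), all these instances belong to $\mathcal P(s)$.

Fix a strategy, and let $r$ be the positive part of its largest regret on this family. If $nr>\Gamma$, then $r>2|s|/n\ge\Phi_n(s)$ and we are done. Assume from now on that $nr\le\Gamma$. Define
$$u(\theta)=\frac1n\sum_jV_j+r,\qquad A_k=\sum_{j\ne k}V_j+nr,\qquad e_k=\hat\mu_k-\mu_k.$$
Then $nu=V_k+A_k$, the quantity $A_k$ does not depend on $\theta_k$, and $\mathbb E_\theta e_k^2\le u(\theta)$ for all $k$ and $\theta$.

### D.2 The van Trees Inequality with Its Remainder

Let $\varphi:\mathbb R\to[0,1]$ be continuously differentiable, equal to one on $[-\rho,\rho]$, positive exactly on $(-\rho-1,\rho+1)$, and such that $|\varphi'|\le2$. Put $z=\int\varphi^2$. Draw the $\theta_k$ independently with density $\varphi^2/z$, and put $g_k=2\varphi'(\theta_k)/\varphi(\theta_k)$. Below, $\mathbb E$ averages over both $\theta$ and the observations.

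Let $f_\theta$ be the density of the history, including the seed, with respect to the product of the seed's law and counting measure. Let $n_k$ be the number of samples of arm $k$, and let $U_k$ be their sum minus $n_k\mu_k$. Then $\partial_{\theta_k}f_\theta=U_kf_\theta$. Define
$$D_k=U_k+g_k-V_ke_k/u.$$

Integration by parts in $\theta_k$ gives $\mathbb E[e_k(U_k+g_k)]=\mathbb EV_k$. Wald's identities give
$$\mathbb E[u(U_k+g_k)^2/V_k]=\mathbb E[un_k]+\mathbb E[ug_k^2/V_k].$$
Also $\mathbb E[V_ke_k^2/u]\le\mathbb EV_k$. Expanding the square, we get
$$\mathbb E[uD_k^2/V_k]\le\mathbb E[un_k]-\mathbb EV_k+\mathbb E[ug_k^2/V_k].$$
Summing over $k$ and using $\sum_kn_k\le n$ yields
$$nr\ge\sum_k\mathbb E[uD_k^2/V_k]-\sum_k\mathbb E[ug_k^2/V_k].\tag{14}$$

The usual van Trees argument discards the first sum. We now show that it is large.

### D.3 The Remainder Cannot Vanish

**Lemma 6.** *There is a numerical constant $c_1>0$, independent of $\rho$, such that for every $k\ge2$ and all values of the other parameters,*
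$$\int_I\mathbb E_\theta[D_k^2]\,d\theta_k\ge c_1.$$

*Proof.* Drop the subscript $k$ and put $\omega=\sqrt{A/n}$. Since $k\ge2$, we have $A\ge v_1/2\ge v/2$. Since $A\le(M+3)|s|$, we also have $v\ge3000\,\omega$. By (13), $\omega^2\le u\le9\omega^2$ on $I$.

**Step 1: Curvature.** Regard $F=V/u=nV/(V+A)$ as a function of $\mu$. By (13), with derivatives taken in $\mu$,
$$F'=\frac{nAV'}{(V+A)^2}\ge\frac1{162\,\omega^2},\qquad|F''|\le\frac{nA|V''|}{(V+A)^2}+\frac{2nA(V')^2}{(V+A)^3}\le\frac3{v\omega^2}.$$
Fix a history. On $I$ we have $g=0$, and $U$ is affine in $\mu$. Hence $D=U-F\cdot(\hat\mu-\mu)$ satisfies $D''=2F'-F''e$. On the subinterval where $|e|\le6\omega$, this gives
$$D''\ge\frac1{\omega^2}\Big(\frac1{81}-\frac{18}{3000}\Big)\ge\frac1{162\,\omega^2}.$$

Let $\gamma=10^{-7}$. By convexity, the part of this subinterval where $|D|\le\gamma$ consists of at most two intervals. Taking the second difference at the endpoints and the midpoint shows that each has length at most $4\omega\sqrt{162\gamma}$ in $\mu$. Since $d\mu/d\theta\ge v$, for every history we have
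$$\operatorname{Leb}\{\theta\in I:\ |D|\le\gamma,\ |e|\le6\omega\}\le102\sqrt\gamma\,\omega/v.\tag{15}$$

**Step 2: Anti-concentration.** Let $\bar{\mathbb P}$ and $\bar{\mathbb E}$ refer to $\theta$ uniform on $I$. Suppose, for a contradiction, that $\bar{\mathbb E}D^2\le\gamma^2/4$. By Markov's inequality, each of the events $\{|D|>\gamma\}$ and $\{|e|>6\omega\}$ has probability at most $1/4$.

Since $I$ has length one, $\sup_{\theta\in I}f_\theta\le\int_I(1+|U|)f_\theta\,d\theta$. Integrating over histories and using $U=D+Fe$ gives
$$\int\sup_{\theta\in I}f_\theta\le1+\bar{\mathbb E}|D|+\sup_I\frac V{\sqrt u}\le2+\frac{4v}\omega\le\frac{5v}\omega.$$
Combined with (15), this gives $\bar{\mathbb P}(|D|\le\gamma,\ |e|\le6\omega)\le510\sqrt\gamma<1/4$. These three events cover the whole space, which is a contradiction. So we may take $c_1=\gamma^2/4$. ∎

### D.4 Completing the Proof

Let $\bar m=\mathbb E\cosh\theta_k$. Then $\bar m\ge1$ and $\bar m\ge\sinh(\rho)/(\rho+1)$. By (12), $\mathbb EA_k\le3\bar m\Gamma$ for every $k$. For $k\ge2$ we have $v_k\le\Gamma/2$, so $\mathbb EA_k\ge\bar m\Gamma/4$.

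On $I$ we have $u/V_k\ge A_k/(4nv_k)$. Lemma 6 therefore gives, for $k\ge2$,
$$\mathbb E[uD_k^2/V_k]\ge\frac{c_1\bar m\Gamma}{16\,znv_k}.$$

Next, $\mathbb Eg_k^2\le32/z$. Wherever $g_k\ne0$, we have $V_k\ge v_ke^\rho/4$. Since $u/V_k=(1+A_k/V_k)/n$ and $A_k$ is independent of $\theta_k$,
$$\mathbb E[ug_k^2/V_k]\le\frac{32}{zn}\Big(1+\frac{12e^{-\rho}\bar m\Gamma}{v_k}\Big).$$

Substitute these bounds into (14). Using $\sum_{k\ge2}1/v_k\ge\frac12\sum_k1/v_k$ and $\Gamma/v_k\ge1$, we obtain
$$zn^2r\ge\bar m\Big(\frac{c_1}{32}-\frac{32}{\bar m}-384e^{-\rho}\Big)\sum_k\frac\Gamma{v_k}.$$
Because $c_1$ does not depend on $\rho$, we can fix $\rho$ so that the bracket is at least $c_1/64$. Finally, $\sqrt{n|s|}\ge K$ implies
$$\frac\Gamma{v_k}\ge\min\Big\{\frac{|s|}{s_k},\frac{2\sqrt{n|s|}}\kappa\Big\}\ge\frac1\kappa\min\Big\{\frac{|s|}{s_k},K+\sqrt{n|s|}\Big\}.$$
Hence $r\ge c\,\Phi_n(s)$. In particular $r>0$, so $r$ equals the largest regret on the family. ∎

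## E Proofs of Theorem 3 and Corollary 1

### E.1 Proof of Theorem 3

The upper bound follows from Theorem 1, since $\Lambda\le K/4$ and $K\le n$. If $\Lambda=0$, the regret is zero.

For the lower bound, let $\lambda\le1/(MK)$. Take a profile $s$ with $\lceil K/2\rceil$ entries equal to $s_0$ and the others equal to $\lambda MKs_0$. Then $Ks_0/2\le|s|\le Ks_0$, and every instance in $\mathcal P(s)$ satisfies $\min_k\sigma_k^2\ge\lambda\Lambda$. Theorem 2 applies when $n\ge2\kappa^2K/s_0$, and
$$\Phi_n(s)\ge\frac{\lfloor K/2\rfloor}{n^2}\min\Big\{\frac1{2M\lambda},\sqrt{nKs_0/2}\Big\}.$$
This is the claimed order. ∎

### E.2 Proof of Corollary 1

Let $\beta=4\sqrt{\log n}$. For the analysis only, clip the samples of arm $k$ to $[\mu_k-\beta,\mu_k+\beta]$. Each sample is clipped with probability at most $2n^{-16}$. By Cauchy–Schwarz, the clipped arms have means and variances satisfying
$$|\tilde\mu_k-\mu_k|\le Cn^{-8},\qquad\sigma_k^2-Cn^{-8}\le\tilde\sigma_k^2\le\sigma_k^2.$$

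The runs on the original and clipped streams coincide unless one of the first $n$ samples of some arm is clipped. This has probability at most $2n^{-14}$. The error of an empirical mean is at most the largest of $n$ centered samples in absolute value, so this event contributes at most $Cn^{-6}$ to $L_{k,n}$, again by Cauchy–Schwarz. Therefore $L_{k,n}\le\tilde L_{k,n}+Cn^{-6}$, where $\tilde L_{k,n}$ is the loss on the clipped instance.

The allocation is invariant under translation of each arm. It is also unchanged when all samples are divided by $2\beta$ and $\alpha$ is divided by $4\beta^2=64\log n$. Theorem 1 thus gives
$$\tilde L_{k,n}\le\Lambda/n+C\beta^2\,\Phi_n(\tilde\sigma^2).$$

It remains to show that $\Phi_n(\tilde\sigma^2)\le C\Phi_n(\sigma^2)$. If $n\Lambda\le1$, then $\Phi_n(\tilde\sigma^2)\le2K^2/n^2$, and (1) applies. Otherwise, put $J=K+\sqrt{n\Lambda}$, so that $\Lambda/J\ge1/(2n^2)$. The $k$-th summand of $n^2\Phi_n(\tilde\sigma^2)$ is then at most
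$$\frac{2\Lambda}{\tilde\sigma_k^2+\Lambda/J}\le\frac{C\Lambda}{\sigma_k^2+\Lambda/J}\le C\min\Big\{\frac\Lambda{\sigma_k^2},J\Big\}.$$
Summing over $k$, and absorbing $Cn^{-6}$ by (1), completes the proof. ∎
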